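# MINIMAX ACTIVE LEARNING AT CAPACITY WITHOUT A NOISE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the labels of a linear separator pass through a binary symmetric channel (BSC), active learning drives the log-loss regret to zero exponentially, at a rate governed by the capacity $C$ of the channel. This paper asks what remains of that rate when the labels are arbitrary and the noisy separators serve only as a benchmark. In the first part, it is shown that every learner which outputs a mixture over the hypotheses class, as the optimal well specified learner does, loses the exponential decay. In the second part, a learner is constructed which recovers the decay together with its sharp constant. For rotation invariant features in $\mathbb R^d$, with no assumption on the labels, the exponent of the minimax expected regret is $(1+o(1))C/d$ as $d\to\infty$. The rate is thus set by the capacity of a channel which the labels need never have passed through.

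**Index Terms**— Active Learning, Misspecification, Linear Separator, Channel Capacity

## 1. INTRODUCTION

Shayovitz and Feder [1], [2] formulated active learning as a minimax log-loss problem. They identified the regret with a minimal model capacity and the optimal learner with a mixture over the hypotheses class. For linear separators with BSC noise, their Successive Posterior Matching (SPM) scheme localizes the separator with exponent $C/d$. All of this assumes that the true distribution belongs to the class. An active learner depends heavily on that assumption, since it queries exponentially small regions, and a small change in the labels can mislead it completely.

Under zero-one loss some such assumption is needed. Margin based methods save exponentially many labels when the noise is restricted or an approximation factor is allowed [3], [4]. With arbitrary labels, excess error $\epsilon$ can require order $1/\epsilon^2$ labels [5].

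The closest earlier work is by Puchkin and Zhivotovskiy [6], who showed that abstention restores exponential savings. Following [7] and [8], they exploit the fact that hedging between two distant, nearly tied hypotheses gives negative regret. We use this idea throughout. Predicting probability $1/2$ is a form of abstention, so for our class their theorem gives regret $\epsilon$ from $O(d^{3/2}\log^2(d/\epsilon))$ labels at a fixed noise parameter. This is a decay of the form $e^{-c\sqrt N}$ in the number $N$ of labels. Their guarantee holds with high probability, while ours, like the criterion of [1], is in expectation. The efficient method of [9] assumes a nearly correct regression class.

For passive learning, [10] and [11] bound the misspecified log-loss regret by the capacity of a slightly enlarged class. Their additive $o(1)$ terms cannot resolve an exponentially small regret.

The first part of this work states the misspecified problem, proves a converse, and shows that mixtures cannot improve on $e^{-c\sqrt N}$. The second part gives a learner which uses $(1+o(1))\,d\ln(1/\epsilon)/C$ labels as $\epsilon\to0$ and then $d\to\infty$, matching the converse. The reason is that any departure from the model which slows the search can also be bet on, and the expected winnings cover the loss.

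## 2. MISSPECIFIED MINIMAX ACTIVE LEARNING PROBLEM FORMULATION

Features $X\in\mathbb R^d$, $d\ge2$, have a known law $P$. Labels are $\pm1$ and logarithms are natural. Fix $0<p<1/2$, let $H_B$ be the binary entropy, and put
$$\gamma=1-2p,\quad \lambda=\ln\frac{1-p}{p},\quad C=\ln2-H_B(p),\quad \beta=\frac{-\ln(1-\gamma^2)}{2\lambda}.$$
Then $\beta<1/2$, and comparing power series in $\gamma$ gives $\gamma^2/2\le C\le\gamma^2$ and $\beta\ge\gamma/4$. For a unit vector $w$ let $h_w(x)=\operatorname{sign}(w\cdot x)$. The hypotheses are $p_w(y|x)=(1+\gamma yh_w(x))/2$.

Nature fixes an arbitrary measurable $\eta:\mathbb R^d\to[-1,1]$. A label at $x$ has mean $\eta(x)$, independently of the past. The learner selects at most $N$ features adaptively, possibly at random, observes their labels, and outputs a predictor $q(y|x)$. With $\mathcal L(q)=\mathbf E\{-\ln q(Y|X)\}$ for a test pair, the minimax regret is
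$$R_N=\inf_{\text{learners}}\ \sup_\eta\ \mathbf E\Big\{\mathcal L(q)-\min_w\mathcal L(p_w)\Big\}.\tag{1}$$
Restricting to $\eta=\gamma h_w$ gives the regret of [1, Eq. (1)], optimized over the selection policy.

The value (1) is the same for every rotation invariant $P$ with no atom at the origin, including the uniform law on a ball used in [1]. To pass from one law to another, redraw the radius of each query and average the predictor along each ray. By convexity, this does not increase the loss. We therefore take $P=\mathcal N(0,I_d)$.

Let $\mathrm{err}(w)=\Pr(Y\ne h_w(X))$, let $w^*$ minimize it, and let $L(w)=\mathrm{err}(w)-\mathrm{err}(w^*)$. The regret of $p_w$ is $\lambda L(w)$. Define
$$\Delta(w,v)=\{h_w\ne h_v\},\qquad D(w,v)=P(\Delta(w,v))=\angle(w,v)/\pi,$$
and let $\mathcal B(w,r)$ be the closed $D$-ball. The *bias* of a feature distribution $Q$ is $b_w(Q)=\mathbf E_Q\{Yh_w(X)\}$. For a set $A$, $b_w(A)$ refers to $P(\cdot|A)$. Biases are estimated by averaging fresh queries, with Hoeffding's inequality. We have
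$$\mathrm{err}(v)-\mathrm{err}(w)=D(w,v)\,b_w(\Delta(w,v)),\tag{2}$$
so $\mathrm{err}$ is 1-Lipschitz in $D$. *Hedging* $p_u$ on $A$ means predicting $1/2$ there. It changes the loss by
$$\lambda P(A)\big(b_u(A)/2-\beta\big).\tag{3}$$
Finally, for every vector $a$,
$$\mathbf E\{(a\cdot X)^2\,1_{\Delta(w,v)}\}\le2\|a\|^2D(w,v).\tag{4}$$
Indeed, $\Delta(w,v)$ depends only on the direction of a planar projection of $X$, whose squared length is independent of that direction and has mean 2.

## 3. OPTIMAL REGRET EXPONENT

In this section the main result is stated, its converse is proved, and mixture learners are ruled out.

**Theorem 3.1 (Capacity Without a Noise Model).** *For all $d\ge2$ and $N$, even if $\eta$ is restricted to the model,*
$$R_N\ge\frac{C}{50(NC+2)}\,e^{-NC/(d-1)}.\tag{5}$$
*With $\eta$ unrestricted and $p$ fixed,*
$$\liminf_{N\to\infty}\frac1N\ln\frac1{R_N}\ \ge\ (1-o(1))\frac Cd\qquad\text{as }d\to\infty.\tag{6}$$

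Thus the misspecified regret and the minimal model capacity have the same exponent to first order in $1/d$. The bound (6) is proved in Section 5.

*Proof of (5).* Draw $w$ uniformly and let $\eta=\gamma h_w$. Let $\hat h(x)$ be a most likely label under $q$. The regret is at least $C\,P(\hat h\ne h_w)$.

Choose $t$ with $(2\pi t)^{d-1}=e^{-NC-2}$. Given $q$, the set $\{w:P(\hat h\ne h_w)\le t\}$ lies in a cap of angular radius $2\pi t$, whose prior mass is at most $(2\pi t)^{d-1}$. The training set carries at most $NC$ nats about $w$. By Fano's inequality, $w$ lies in this set with probability at most $(NC+\ln2)/(NC+2)$. The expected regret is therefore at least $Ct/(NC+2)$, which gives (5). □

**Theorem 3.2.** *Let $a=p(1-p)/10$ and $N\ge1$. Suppose a learner always outputs a mixture $\int p_w\,d\mu(w)$, where $\mu$ may depend on the data in any way. Then its worst case expected regret is at least*
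$$\frac{aC}{12}\exp\Big(-4\sqrt{\gamma\lambda N\ln(1/a)}\Big).\tag{7}$$

The order $\sqrt N$ is tight, since the predictor of [6] corresponds to an equal mixture of two hypotheses.

*Proof.* Fix $w_\infty$. For $j\ge1$, let $w_j$ be its rotation by the angle $\pi a^j$ in a fixed plane. The sets $A_j=\Delta(w_j,w_{j+1})$ are disjoint and have mass $(1-a)a^j$. The set $T_j=\Delta(w_{j+1},w_\infty)$ has mass $a^{j+1}$. Put $g=2\gamma/(1+\gamma^2)>\gamma$ and $\eta_\infty=gh_{w_\infty}$, and obtain $\eta_j$ by reversing the sign on $A_j$. Then $\eta_jh_{w_j}$ equals $-g$ on $T_j$ and $g$ elsewhere.

We first show that mixtures never have negative regret under $\eta_j$. Fix $v$, let $\Delta=\Delta(v,w_j)$, and let $\varrho$ be the length of the projection of $X$ on the plane. On $T_j\cap\Delta$,
$$a^j\varrho\le|w_j\cdot X|\le|(v-w_j)\cdot X|.$$
Given the direction of the projection, $|(v-w_j)\cdot X|/\varrho$ has mean at most $\sqrt2\|v-w_j\|\le5P(\Delta)$, because $\mathbf E\{1/\varrho\}=\sqrt{\pi/2}$. Markov's inequality gives $P(T_j\cap\Delta)\le5aP(\Delta)$. Since $(g-\gamma)/(2g)=p(1-p)\ge5a$,
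$$\mathbf E\Big\{\frac{p_v(Y|X)}{p_{w_j}(Y|X)}\Big\}-1=\frac{2\gamma}{1-\gamma^2}\mathbf E\{(\gamma-\eta_jh_{w_j})1_\Delta\}\le0.$$
By Jensen's inequality, no mixture has smaller loss than $p_{w_j}$.

A mixture predicts probabilities in $[p,1-p]$. At a point where $\eta=gh_w$, its loss is therefore at least that of $p_w$, and is larger by at least $C$ if $\hat h\ne h_w$. In particular, its regret under $\eta_\infty$ is also nonnegative. Under $\eta_j$, its total advantage over $p_{w_j}$ on $T_j$ is at most $g\lambda a^{j+1}\le Ca^j/5$, using $\lambda\le2\gamma/(1-\gamma^2)$.

Let $E_j$ be the event that $P(A_j\cap\{\hat h\ne h_{w_\infty}\})\ge a^j/3$. The regret is at least $Ca^j/3$ on $E_j$ under $\eta_\infty$, and also on $E_j^c$ under $\eta_j$.

For any $J$, some $A_j$ with $j\le J$ receives at most $N/J$ queries on average under $\eta_\infty$. Each of these contributes $2g\lambda\le4\gamma\lambda$ to the divergence between the two laws of the data. The Bretagnolle–Huber inequality [12] gives
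$$\Pr\nolimits_\infty(E_j)+\Pr\nolimits_j(E_j^c)\ge\tfrac12e^{-4\gamma\lambda N/J}.$$
Taking $J=\lceil\sqrt{4\gamma\lambda N/\ln(1/a)}\rceil$ yields (7). □

## 4. LINEAR SEPARATORS WITH ARBITRARY LABELS

In this section we build a learner whose exponent is optimal up to an absolute constant. It searches by local optimization, and it hedges when the search meets a false local minimum. Constants in $O(\cdot)$ are absolute.

**Lemma 4.1.** *Let $r>0$, $0<\kappa\le1/2$ and $z\ge1$. With $O((d+z)/\kappa^2)$ labels and failure probability $e^{-z}$, one can estimate $\mathrm{err}(v)-\mathrm{err}(w)$ within $\kappa r/2$ for all $v\in\mathcal B(w,r)$ simultaneously. In particular, one can minimize $\mathrm{err}$ within $\kappa r$ over any subset of this ball.*

*Proof.* We may assume $r\le1$. Let $t=w\cdot x$, and draw $n$ queries from the law $Q$ with $dQ/dP\propto(1+t^2/r^2)^{-1}$. Then $dP/dQ\le2r(1+t^2/r^2)$.

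For $v,v'$ in the ball, the variable $\frac{dP}{dQ}Y(h_v-h_{v'})/2$ has mean $\mathrm{err}(v')-\mathrm{err}(v)$. On $\Delta(v,v')$ we have $|t|\le|(w-v)\cdot x|+|(v-v')\cdot x|$. By (4), the second moment of this variable is $O(rD(v,v'))$.

For $0\le i\le\lceil\log_2(4/\kappa)\rceil$, take a $2^{-i}r$-net of the ball of size $e^{O(di)}$, starting with $\{w\}$. Link each point to a nearest point of the preceding net. The median of $j\le n$ block means has error $O(\sqrt{\mathrm{Var}\cdot j/n})$ except with probability $e^{-j/8}$ [13]. Use $O(i(d+z))$ blocks at level $i$. By a union bound, with probability $1-e^{-z}$, every link at every level $i$ is estimated within
$$O\big(r2^{-i/2}\sqrt{i(d+z)/n}\big).$$
These errors sum to at most $\kappa r/4$ for a suitable $n=O((d+z)/\kappa^2)$. Rounding to the last net adds at most $\kappa r/4$. □

The search is described in Algorithm 1. It is a stochastic trust region method, and the potential $\Phi$ below is of the kind used in [14].

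**Algorithm 1** Trust Region Search

**procedure** TRS$(w_0,r_0,T,\kappa)$. For $t=0,\dots,T-1$:

1. Find $v$ minimizing $\mathrm{err}$ on $\mathcal B(w_t,r_t)$ within $\kappa r_t$, with failure probability $0.01$.
2. Estimate $\mathrm{err}(w_t)-\mathrm{err}(v)$ by (2), from $\lceil10^4/\kappa^2\rceil$ labels in $\Delta(w_t,v)$.
3. If the estimate is at least $2\kappa r_t$, set $(w_{t+1},r_{t+1})=(v,2r_t)$. Otherwise set it to $(w_t,r_t/2)$.

A state $(w,r)$ is *stationary* if $\mathrm{err}\ge\mathrm{err}(w)-4\kappa r$ on $\mathcal B(w,r)$. It is a *trap* if it is stationary and $L(w)>4\kappa r$. A trap satisfies $D(w,w^*)>r$.

**Lemma 4.2.** *Always $\mathbf EL(w_T)\le L(w_0)+\kappa r_0$. Let $\bar r$ be the largest radius of a visited trap, or 0 if there is none. If $L(w_0)\le\kappa r_0$, then*
$$\Big(\mathbf E\sqrt{L(w_T)}\Big)^2\le440\kappa\big(\mathbf E\bar r+3r_0e^{-T/60}\big).$$

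*Proof.* Put $\rho=\kappa r$, $\Phi=L(w)+\rho$ and $Z=\Phi/\rho\ge1$. Primes denote the next state, and one-step expectations are conditional on the past.

Let $\xi\rho$ be the absolute error in line 2, so that $\mathbf E\xi^2\le10^{-4}$. In both branches of line 3, $\Phi'\le\Phi+(\xi-\frac12)\rho$. Hence
$$\mathbf E\Phi'\le\Phi-0.4\rho,\qquad\mathbf E\Phi'^2\le\Phi^2.\tag{8}$$
So $\Phi$ and $\sqrt\Phi$ are supermartingales, and the first claim follows.

Let $\tau$ be the first time at a trap, truncated at $T$. Before $\tau$, a state with $Z>5$ is not stationary, so its radius doubles with probability at least $0.98$. When the radius is halved, $\Phi'\le\Phi$. Thus, before $\tau$ and for $i\in\{1,3\}$,
$$\mathbf E\frac{\Phi'^2}{\rho'^i}\le\frac{\Phi^2}{\rho^i}\cdot\begin{cases}2^i,&Z\le5,\\0.6,&Z>5.\end{cases}\tag{9}$$

Let $V=\Phi^2/\rho+100\Phi$. By (8) and (9), its drift before $\tau$ is at most $-15\rho$ if $Z\le5$, and at most $-0.4\Phi^2/\rho$ if $Z>5$. Both are at most $-V/60$. Since $V_0\le204\rho_0$ and $V\ge101\rho$,
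$$m:=\mathbf E\rho_\tau\le\kappa\mathbf E\bar r+3\rho_0e^{-T/60}.$$

Next let $U=\Phi^2/\rho^3-12100/\Phi$, so that $U_0\le0$. Jensen's inequality and (8) give $\mathbf E\{1/\Phi'\}\ge1/\Phi+0.4/(Z^2\rho)$. If $Z\le5$, the drift of $U$ is at most $(175-193)/\rho<0$. If $Z>5$, both terms of $U$ decrease in mean before $\tau$. So $U$ is a supermartingale up to $\tau$.

Let $\nu$ be the first time with $\rho\le m$, truncated at $\tau$. Since $m\le\Phi_0\le2\rho_0$, we have $\Phi_\nu\ge\rho_\nu\ge m/2$. Optional stopping gives $\mathbf E\{\Phi_\nu^2/\rho_\nu^3\}\le24200/m$. Also $\mathbf E\rho_\nu\le m+\mathbf E\rho_\tau=2m$. By Hölder's inequality,
$$\mathbf E\sqrt{\Phi_T}\le\mathbf E\sqrt{\Phi_\nu}\le(24200/m)^{1/4}(2m)^{3/4}=\sqrt{440m}.\qquad\square$$

The next lemma converts traps into negative regret. Given $u$ and a list of states, let $\Gamma$ be the maximum of the radii of the listed traps and of the distances $D(u,v)$ over all $v$ with $\mathrm{err}(v)\le\mathrm{err}(u)$. In particular, $\Gamma\ge D(u,w^*)$.

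**Lemma 4.3.** *Let $\kappa\le\beta/16$, let the list have $n$ states, and let $k\ge1$ and $\ell\ge5$ be integers. With $O((n+\ell+d\lceil\ell/k\rceil)/\beta^2)$ labels one can find $q$ such that*
$$\mathbf E\mathcal L(q)\le\mathcal L(p_u)-\frac{\lambda\beta\Gamma}{10k}+\lambda e^{-\ell}.$$

*Proof.* Form two kinds of candidate sets.

- For each listed $(w,r)$ with $D(w,u)\ge r/2$, take $\Delta(w,w')$, where $w'$ lies at distance $r/2$ from $w$ on a shortest arc to $u$.
- Pick a uniformly random residue class modulo $k$. For each $j\in[0,2\ell)$ in it, minimize $\mathrm{err}$ over the shell $2^{-j-1}\le D(u,\cdot)\le2^{-j}$ within $\beta2^{-j}/4$, with failure probability $0.01$. For the result $v_j$, take $\Delta(u,v_j)$.

Suppose $\Gamma\ge e^{-\ell}$. We claim that, with probability at least $0.99/k$, some candidate has mass at least $\Gamma/4$ and bias $b_u\le\beta/2$.

If $\Gamma$ is the radius $r$ of a listed trap with $D(w,u)\ge r/2$, then $h_u=h_{w'}$ on $\Delta(w,w')$. By (2) and stationarity, this set has bias at most $8\kappa\le\beta/2$. Otherwise, some $v$ has $\mathrm{err}(v)\le\mathrm{err}(u)$ and $D(u,v)\ge\Gamma/2$; for a trap close to $u$, take $v=w^*$. The shell of $v$ is processed successfully with probability at least $0.99/k$, and (2) then gives the claim.

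Order the candidates by decreasing mass and run a knockout tournament, as in [15]. Let $\theta_0=\beta/2$, $t_i=\beta/(4i(i+1))$ and $\theta_i=\theta_{i-1}+2t_i\le\beta$. In round $i$, pair consecutive survivors, letting an unpaired one advance. Estimate the bias of the first member of each pair from $\lceil2(i+3)/t_i^2\rceil$ labels. Keep it if the estimate is at most $\theta_{i-1}+t_i$, and keep the second member otherwise. The total cost is $O(1/\beta^2)$ per candidate.

Suppose a survivor with mass at least $\Gamma/4$ and bias at most $\theta_{i-1}$ enters round $i$. If the estimate in its pair is accurate within $t_i$, a survivor with mass at least $\Gamma/4$ and bias at most $\theta_i$ leaves the round. The failure probabilities $2e^{-i-3}$ sum to less than $0.1$.

Finally, estimate the bias of the winner from $\lceil8\ell/\beta^2\rceil$ labels, and hedge on it if the estimate is at most $3\beta/2$. By (3), the loss increases with probability at most $e^{-\ell}$, and then by at most $\lambda/2$. If $\Gamma\ge e^{-\ell}$, it decreases by at least $\lambda\beta\Gamma/8$ with probability at least $0.99\cdot0.9\cdot0.99/k$. If $\Gamma<e^{-\ell}$, the claimed gain is absorbed by the last term. □

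Now run TRS twice independently from the same state, with outputs $u_1,u_2$. Let $u$ be the one which agrees with the majority of $\lceil2\ell/\kappa^2\rceil$ labels from $\Delta(u_1,u_2)$. We call this the *double search*, and we include the states of both runs in the list.

Except with probability $e^{-\ell}$, the worse output is chosen only if the two errors differ by at most $\kappa D(u_1,u_2)$, and in that case $D(u_1,u_2)\le\Gamma$. Lemma 4.2 therefore gives
$$\mathbf EL(u)\le L(w_0)+\kappa r_0+\kappa\mathbf E\Gamma+e^{-\ell}.\tag{10}$$
If $L(w_0)\le\kappa r_0$, we can use $\min(L(u_1),L(u_2))\le\sqrt{L(u_1)L(u_2)}$ and independence to get
$$\mathbf EL(u)\le441\kappa\mathbf E\Gamma+1320\kappa r_0e^{-T/60}+e^{-\ell}.\tag{11}$$

**Theorem 4.4.** *There are absolute constants $c_1,c_2>0$ such that $R_N\le c_1\lambda e^{-c_2NC/d}$ for all $p$, $d$ and $N$.*

*Proof.* Run the double search and then Lemma 4.3, with $\kappa=\beta/4410$, $r_0=1/\kappa$, $k=1$ and $\ell=T\ge5$. The terms in $\mathbf E\Gamma$ cancel, leaving expected regret at most $1322\lambda e^{-T/60}$. The cost is $O(dT/\beta^2)=O(dT/C)$ labels. For smaller budgets, any $p_w$ has regret at most $\lambda$. □

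## 5. A CAPACITY ACHIEVING LEARNER

In this section we prove (6). Almost all labels go to a fast search which trusts the model. A test whose cost does not depend on $d$ then locates the scale at which that search may have gone wrong, and a short double search repairs it.

Fix $p$ and $\delta\in(0,1)$, and set
$$k=\lceil1/\delta\rceil,\quad\kappa=\frac{\beta}{20000k},\quad\sigma=\delta\kappa^2,\quad K=\frac{40}{\sigma},\quad\varepsilon=\tfrac12e^{-1/\sigma}.$$
A tolerance $\zeta=\zeta(p,\delta)\le\gamma/4$ is chosen in Lemma 5.1. We then fix $d$, then a large zoom factor $B\ge5$, and finally let the integer $\ell$ tend to infinity. The target regret is of order $e^{-\ell}$.

Constants in $O_*(\cdot)$ depend only on $p$ and $\delta$. The symbol $c_d$ denotes positive constants which may also depend on $d$ and $B$, but not on $\ell$ or $\eta$.

A *probe of size $s$* is a feature distribution $Q$ with $dQ/dP\le1/s$. It satisfies
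$$|b_w(Q)-b_v(Q)|\le2D(w,v)/s.\tag{12}$$
A probe is *anomalous* if $|b_{w^*}(Q)-\gamma|>\zeta$.

### 5.1. Coded Successive Search

We use the following result on noisy binary search [17, Thm. 1.4], from the line of work begun in [16]. A target among $M$ ordered positions can be found through a BSC($p$), with error probability $e^{-z}$, using $(\ln M+O(\sqrt{z\ln M}+z))/C$ comparisons.

Like SPM, the next procedure searches one direction at a time. It adds a few redundant directions to correct the searches which fail.

**Lemma 5.1.** *There is $\zeta(p,\delta)>0$ with the following property. Suppose each query $x$ returns $h_\omega(x)$, flipped with a conditional probability within $\zeta/2$ of $p$. For large $B$, using $((1+\delta)d/C+O_*(1))\ln B$ queries, one can find $\hat\omega$ with $\angle(\hat\omega,\omega)\le1/(10B)$, except with probability $B^{-K}/2$.*

*Proof.* First let the flip probability be exactly $p$, so that $\mathrm{err}(v)=p+\gamma D(v,\omega)$. Lemma 4.1 finds $v$ with $D(v,\omega)\le1/4$, with failure probability $B^{-2(K+1)}$, from $O_*(\ln B)$ queries when $B$ is large. Then $\omega\propto v+a$, where $a\perp v$ and $\|a\|\le1$.

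For a unit vector $n\perp v$, the query $n-tv$ compares $a\cdot n$ with $t$. By the cited result there is $c=c(p,\delta)>0$ such that $(1+\delta)\ln B/C$ queries locate $a\cdot n$ among $\lceil B\ln B\rceil$ equal subintervals of $[-1,1]$, with failure probability $B^{-2c}$.

Perturbing the flip probabilities multiplies the probability of any $i$ answers by at most $e^{\zeta i/p}$. For a small $\zeta(p,\delta)$, the two failure probabilities thus remain below $B^{-K-1}$ and $B^{-c}$, conditionally on the past.

Let $j=\lceil(K+1)/c\rceil$. Search along $m=d-1+2j$ unit vectors in $v^\perp$, in a fixed configuration in which any $d-1$ are linearly independent. More than $j$ searches fail with probability at most $2^mB^{-K-1}$. Otherwise, $a$ is consistent with at least $m-j$ of the returned intervals. Any $\hat a$ with this property shares $d-1$ intervals with $a$, so $\|\hat a-a\|\le1/(c_dB\ln B)\le1/(10B)$ for large $B$. Return the direction of $v+\hat a$. □

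We run this procedure in uniformly rotated coordinates. Given its internal randomness, the number of possible queries is bounded in terms of $d$ and $B$, and each has a uniform direction after the rotation. So there is $\psi\ge c_d$ such that, except with probability $B^{-K}/2$, no possible query is within angle $\psi$ of $\omega^\perp$. Let $\mathcal C(x)$ be the cone of angular radius $\psi$ about $x$.

**Algorithm 2** Zoom Search

**procedure** ZOOM. Start from any $w$ and $r=1$, and repeat $n_0=\lceil\ell/\ln B\rceil$ times:

1. Let $\Lambda$ be the linear map which multiplies $w$ by $r$ and fixes $w^\perp$.
2. Run Lemma 5.1 to get $\hat\omega$, answering each query $x$ with the label of a draw from $P(\cdot\,|\,\Lambda\mathcal C(x))$.
3. If $r=1$ or $\angle(\hat\omega,w)\le\pi/3$, zoom in: set $w\propto\Lambda^{-1}\hat\omega$ and $r\leftarrow r/B$. Otherwise zoom out: set $r\leftarrow Br$.

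The map $\Lambda$ is a contraction with determinant $r$. Comparing volumes inside the unit ball shows that each distribution in line 2 is a probe of size $c_dr$.

**Lemma 5.2.** *Let $S_0$ be the largest size of an anomalous probe used by ZOOM, or 0 if there is none. For large $\ell$, with $(1+\delta)d\ell/C+O_*(\ell)$ labels one can find $u_0$ such that, except with probability $2e^{-\ell}$,*
$$L(u_0)\le\kappa,\qquad D(u_0,w^*)\le e^{\sigma\ell/2}\max(S_0,e^{-\ell}).\tag{13}$$

*Proof.* In a given step let $\omega\propto\Lambda w^*$, so that $h_{w^*}(\Lambda x)=h_\omega(x)$. Call the step *accurate* if $\angle(\hat\omega,\omega)\le1/(10B)$, *anomalous* if it uses an anomalous probe, and *wrong* if it is neither.

A step is wrong with conditional probability at most $B^{-K}$. To see this, couple it with a run which receives exact BSC answers whenever a probe is anomalous or its cone crosses $\omega^\perp$. Lemma 5.1 applies to that run, and the two runs agree if no such probe is used. Hence the number $F$ of wrong steps satisfies
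$$\Pr(F\ge\sigma n_0/20)\le2^{n_0}B^{-2n_0}\le e^{-\ell}.$$

Let $\phi=\angle(w,w^*)$. In the chart $a\mapsto w+a$, $a\perp w$, the map $\Lambda^{-1}$ acts on directions as $a\mapsto ra$. This gives three facts, each of which is immediate when $r=1$.

- Every step moves $w$ by an angle of at most $\pi r$.
- An accurate step with $\phi\le r$ zooms in, because $\tan\angle(\omega,w)\le1.1$.
- An accurate step which zooms in ends with $\phi'\le r'$, because the chart coordinate is 5-Lipschitz within angle $\pi/3+1/50$ of $w$.

Let $r_a$ be the largest radius of an anomalous step, or 0, and put $y=\max\{1,\phi/\max(r,r_a)\}$. An accurate step does not increase $y$. An anomalous step adds at most $\pi$. A wrong step gives $y'\le B(y+\pi)$. So $y\le\pi(n_0+1)B^F$ throughout.

If $r_a=0$, consider
$$\log_B(1/r)-2\max\{0,\lceil\log_B(\phi/r)\rceil\}.$$
It starts at $-2$ or more, gains at least 1 in an accurate step, and loses at most 3 in a wrong step. In all cases, the smallest radius reached is therefore at most $\max(r_a,B^{4F+2-n_0})$. Let $u_0$ be the center of a state with this radius. If $F<\sigma n_0/20$ and $\ell$ is large,
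$$D(u_0,w^*)\le(n_0+1)B^{5F+2}\max(r_a,e^{-\ell})\le\frac\kappa4e^{\sigma\ell/2}\max(S_0,e^{-\ell}).$$

Finally, use Lemma 4.1 with $O_*(\ell)$ labels to estimate $\mathrm{err}(\cdot)-\mathrm{err}(u_0)$ within $\kappa/4$ on the whole sphere, with failure probability $e^{-\ell}$. If the estimated minimum is below $-\kappa/2$, replace $u_0$ by its minimizer. This ensures $L(u_0)\le\kappa$. A replacement occurs only if the old distance to $w^*$ exceeded $\kappa/4$, in which case the distance bound in (13) exceeds 1. □

### 5.2. A Dimension Free Test

The test smooths the labels along the current boundary. Gaussian smoothing by queries was used for agnostic learning in [18].

**Lemma 5.3.** *For every $w$ and $r\le1/4$ there are a test using $O_*(1)$ labels, and a random probe $Q$ generated without labels, with the following properties.*

*(i) If $(w,r)$ is not stationary, the test passes with probability at most $\varepsilon$.*

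*(ii) If the test fails with probability greater than $\varepsilon$, then with probability at least $c_d$ the probe has size at least $c_dr$ and $b_w(Q)<\gamma/2$.*

*Proof.* Let $\alpha=\kappa/3$ and write $x=tw+z$ with $z\perp w$. Let $I$ be the interval $[i\alpha r,(i+1)\alpha r)$, $i\in\mathbb Z$, which contains $t$. Define $Q_x$ as the law of $X'=t'w+z'$. Here $t'$ is standard normal conditioned on $I$, and $z'=\sqrt{1-\alpha^2}\,z+\alpha G$ with $G$ standard normal in $w^\perp$. If $X\sim P$, then $X'\sim P$ and $h_w(X')=h_w(X)$ almost surely.

Maximizing the density ratio shows that $Q_x$ is a probe of size $P(w\cdot X\in I)\,\alpha^{d-1}e^{-\|z\|^2/2}$. The random probe is $Q_x$, with $x$ drawn from $P$ conditioned on the band $|t|\le r/\alpha$.

The test draws $n_1=\lceil\alpha^{-2}\ln(2/\varepsilon)\rceil$ such probes. It estimates all their biases within $\gamma/4$, with total failure probability $\varepsilon/2$. It passes if every estimate is at least $\gamma/4$.

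For (i), take $v\in\mathcal B(w,r)$ and let $\Delta=\Delta(w,v)$. Since $X'\sim P$,
$$\mathrm{err}(v)-\mathrm{err}(w)\ge\mathbf E\{b_w(Q_X)1_\Delta(X)\}-\Pr(h_v(X)\ne h_v(X')).$$
Write $v\propto w+a$ with $a\perp w$ and $\|a\|\le4r$. The last event implies $|t+a\cdot z|\le\alpha r+|a\cdot(z-z')|$. The variable $t$ is independent of $(z,z')$ and has density below $1/2$. So the event has probability at most $\alpha r+4\sqrt2\alpha r\le7\alpha r$.

On $\Delta$ we have $|t|\le|(w-v)\cdot x|$. By (4) and Markov's inequality, the part of $\Delta$ outside the band has mass at most $2\pi^2\alpha^2r\le\alpha r$. The band itself has mass at most $r/\alpha$.

If the random probe has negative bias with probability at most $\alpha^2$, these bounds give $\mathrm{err}(v)-\mathrm{err}(w)\ge-9\alpha r$ for every such $v$, so $(w,r)$ is stationary. At a state which is not stationary, one of the $n_1$ probes therefore has negative bias except with probability $\varepsilon/2$. This proves (i).

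Under the hypothesis of (ii), a single probe has bias below $\gamma/2$ with probability greater than $\varepsilon/(2n_1)$. Requiring $\|z\|$ to be below a large constant, depending on $d$, keeps half of this probability. The size is then at least $c_dr$, since $I\subset[-1/\alpha,1/\alpha]$. □

### 5.3. The Complete Learner

The pieces are combined in Algorithm 3, where $\mathcal R=\{2^{-j}:2\le j\le2\ell\}$.

**Algorithm 3** Active Learning at Capacity

1. Find $u_0$ by Lemma 5.2.
2. Starting from $r=1/4$, repeat the test at $(u_0,r)$ until its passes at this radius outnumber its failures, and then halve $r$. Stop on reaching $r=4^{-\ell}$ or after $6\ell$ tests in total. Call the final radius $\hat r$.
3. Run the double search from $(u_0,e^{\sigma\ell}\hat r)$ with $T=\lceil120\sigma\ell\rceil$, obtaining $u$.
4. With probability $1/2$ each, do one of the following.
   - *Hedge.* Apply Lemma 4.3 to $u$. The list consists of the states in line 3 and all $(u_0,r)$ with $r\in\mathcal R$.
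   - *Recalibrate.* Collect the probes used by ZOOM and one fresh probe from Lemma 5.3 for each $(u_0,r)$, $r\in\mathcal R$. Pick one uniformly, say $Q$ of size $s$. Estimate $b_u(Q)-\gamma$ within $\zeta/8$, with failure probability $e^{-\ell}$. If the estimate exceeds $\zeta/4$ in absolute value, output $p_u$ with $\gamma$ replaced by $\gamma\pm\theta s\frac{dQ}{dP}(x)$, where $\theta=p^2\zeta/8$ and the sign is that of the estimate. Otherwise output $p_u$.

*Proof of (6).* For the analysis, generate the collection of probes in both branches. It has at most $\ell/c_d$ members. Let $S\ge S_0$ be the largest size of an anomalous probe in it, or 0. Define $\Gamma$ from the list in the hedging branch.

*Line 2 stops early only if there is an anomaly.* Condition on line 1. Let $r^\dagger$ be the largest radius in $\mathcal R$ whose test fails with probability above $\varepsilon$, or $4^{-\ell}$ if there is none. If $\hat r>r^\dagger$, then at least $2\ell$ of the $6\ell$ tests failed, each with conditional probability at most $\varepsilon$. This has probability at most $2^{6\ell}\varepsilon^{2\ell}\le e^{-\ell}$.

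If $r^\dagger>4^{-\ell}$, then with probability at least $c_d$ its fresh probe has size $s\ge c_dr^\dagger$ and $b_{u_0}<\gamma/2$. By (12), either that probe is anomalous or $D(u_0,w^*)\ge\gamma s/8$. Averaging and using (13),
$$\mathbf E\hat r\le c_d^{-1}\big(\mathbf ES+\mathbf ED(u_0,w^*)+e^{-\ell}\big)\le c_d^{-1}e^{\sigma\ell/2}\big(\mathbf ES+e^{-\ell}\big).\tag{14}$$

*Line 2 stops late only if there is a trap.* Condition on line 1, with $L_0:=L(u_0)\le\kappa$. Call $\kappa e^{\sigma\ell}\hat r<L_0$ a *miss*. If $L_0>0$, let $r_1$ be the largest power of two strictly below $L_0/(4\kappa)$. Then $r_1<1/4$ and $L_0\le8\kappa r_1$. Each state $(u_0,r)$ with $r\le r_1$ is either a trap or not stationary.

For large $\ell$, a miss requires line 2 to move past all the radii $2^{-i}r_1$ with $0\le i<\lceil\sigma\ell\rceil$, so we may assume that they lie in $\mathcal R$. By Lemma 5.3(i) and the gambler's ruin formula, it moves past a state which is not stationary with conditional probability at most $\varepsilon/(1-\varepsilon)\le e^{-1/\sigma}$.

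If none of these states is a trap, a miss thus has probability at most $e^{-\ell}$. If the first trap has radius $2^{-i}r_1$, a miss has probability at most $2^{-i}$, and $\Gamma\ge2^{-i}r_1$. In both cases,
$$L_0\Pr(\text{miss})\le8\kappa\mathbf E\Gamma+e^{-\ell}.$$

On a miss we apply (10), whose first two terms sum to at most $2L_0$. Otherwise we apply (11), where $r_0e^{-T/60}\le e^{-\sigma\ell}\hat r$. Removing the conditioning and using (14), for large $\ell$,
$$\mathbf EL(u)\le457\kappa\mathbf E\Gamma+c_d^{-1}e^{-\sigma\ell/2}\mathbf ES+O_*(e^{-\ell}).\tag{15}$$

*Line 4 pays for both terms.* The hedging branch is taken with probability $1/2$. By Lemma 4.3 and the choice of $\kappa$, it lowers the expected loss by at least $1000\lambda\kappa\mathbf E\Gamma-\lambda e^{-\ell}$.

For the other branch, view the loss at $x$ as a function of the predicted bias. Its derivative at $\gamma$ is $(\gamma-\eta(x)h_u(x))/(1-\gamma^2)$, and its second derivative is at most $1/p^2$ within distance $p$ of $\gamma$. The function $s\,dQ/dP$ lies in $[0,1]$ and has mean $s$. Recalibration therefore changes the loss by at most
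$$\mp\,\theta s\,\frac{b_u(Q)-\gamma}{1-\gamma^2}+\frac{\theta^2s}{2p^2}.$$
This is always at most 1. It is at most $-\theta\zeta s/16$ when an accurate estimate triggers the change.

Suppose $S>0$ and $\Gamma\le\zeta S/4$. Then $D(u,w^*)\le\zeta S/4$, so by (12) the largest anomalous probe has $|b_u(Q)-\gamma|>\zeta/2$. It is picked with probability at least $c_d/\ell$, and an accurate estimate then triggers the change.

Combining both branches with (15), the expected regret is at most
$$c_d^{-1}e^{-\sigma\ell/2}\mathbf ES-543\lambda\kappa\mathbf E\Gamma-\frac{c_d}{\ell}\mathbf E\{S\,1(\Gamma\le\zeta S/4)\}+O_*(e^{-\ell}).$$
The two negative terms sum to at most $-c_d\mathbf ES/\ell$, which outweighs the first term for large $\ell$. The expected regret is therefore at most $O_*(e^{-\ell})$, uniformly in $\eta$.

*Label count.* For large $\ell$, line 1 uses $(1+\delta)d\ell/C+O_*(\ell)$ labels and line 2 uses $O_*(\ell)$. Line 3 uses $O(dT/\kappa^2)+O_*(\ell)=O(\delta d\ell)+O_*(\ell)$. Line 4 uses $O(\delta d\ell/\beta^2)+O_*(\ell)$. All of these bounds are deterministic. Since $\beta^2\ge C/16$,
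$$\liminf_{N\to\infty}\frac1N\ln\frac1{R_N}\ge\frac{C}{(1+O(\delta))\,d+O_*(1)}.$$
Letting $d\to\infty$ and then $\delta\to0$ proves (6) and completes the proof of Theorem 3.1. □

## 6. DISCUSSION

The exponent $C/d$, which [1] associates with linear separators under BSC noise, was shown to govern the minimax expected log-loss regret when nothing is assumed about the labels. The form of the optimal learner does not carry over, since every mixture over the class has exponent zero. The learner given here hedges or recalibrates on regions where the model fails, and the negative regret earned there offsets the runs in which the search is misled.

The sharp constant is obtained with $N\to\infty$ before $d\to\infty$. For each fixed $d$, Theorem 4.4 and (5) determine the exponent up to an absolute factor, and its exact value remains open. Lemma 4.1 uses nets of size exponential in $d$, so the results concern labels and not running time. The erasure channel of [1] was not treated, because its hypotheses have infinite loss as soon as wrong labels have positive probability.

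## 7. REFERENCES

[1] S. Shayovitz and M. Feder, "Minimax active learning via minimal model capacity," in *IEEE MLSP*, 2019.

[2] S. Shayovitz and M. Feder, "Universal active learning via conditional mutual information minimization," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[3] M.-F. Balcan and P. Long, "Active and passive learning of linear separators under log-concave distributions," in *COLT*, 2013.

[4] P. Awasthi, M.-F. Balcan, and P. Long, "The power of localization for efficiently learning linear separators with noise," in *STOC*, 2014.

[5] M. Kääriäinen, "Active learning in the non-realizable case," in *ALT*, 2006.

[6] N. Puchkin and N. Zhivotovskiy, "Exponential savings in agnostic active learning through abstention," in *COLT*, 2021, arXiv:2102.00451.

[7] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," in *NeurIPS*, 2007.

[8] O. Bousquet and N. Zhivotovskiy, "Fast classification rates without standard margin assumptions," *Information and Inference*, 2021.

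[9] Y. Zhu and R. Nowak, "Efficient active learning with abstention," in *NeurIPS*, 2022, arXiv:2204.00043.

[10] M. Feder and Y. Polyanskiy, "Sequential prediction under log-loss and misspecification," in *COLT*, 2021.

[11] S. Vituri and M. Feder, "Universal batch learning under the misspecification setting," arXiv:2405.07252, 2024.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, 2019.

[14] J. Blanchet, C. Cartis, M. Menickelly, and K. Scheinberg, "Convergence rate analysis of a stochastic trust-region method via supermartingales," *INFORMS J. Optim.*, 2019.

[15] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, 1994.

[16] M. V. Burnashev and K. Sh. Zigangirov, "An interval estimation problem for controlled observations," *Probl. Inf. Transm.*, 1974.

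[17] D. Dereniowski, A. Łukasiewicz, and P. Uznański, "Noisy searching: simple, fast and correct," arXiv:2107.05753, 2021.

[18] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, "Agnostically learning multi-index models with queries," in *FOCS*, 2024.
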